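\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{CO-RANK}\xspace}
\newcommand{\sieve}{\texttt{SIEVE}\xspace}

\title{Distributed Bandits with Heterogeneous Rewards:\\ A Common Ranking Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ cooperating agents, each of which pulls arms from its own subset of $K$ arms at its own rate and seeks its best local arm. Existing algorithms for this setting pool observations, and so require the agents' mean rewards to be equal or to differ by known amounts. We assume only that the agents agree on an unknown \emph{ranking} of the arms. Their means are otherwise unrelated, and two arms that are far apart for one agent may be tied for another. We give a polynomial-time algorithm, \alg, with group regret $\tilde O(\sqrt{(K+M)N})$ after $N$ pulls in total, for every family of local sets and all action rates. For $M\le K$ this matches, up to logarithmic factors, the minimax regret of agents with identical rewards. By comparison, independent learning and exponential weights over all $K!$ rankings both give about $K\sqrt N$ when $M=K$ and the local sets are large. The algorithm uses polylogarithmically many communication rounds, never transmits a reward, and tolerates delays and approximate agreement. We also show that the logarithmic-regret gain known for identical rewards cannot survive in this model.
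\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner has to try inferior arms in order to find the best one, and regret measures what this costs~\cite{lai,ls}. When several learners face the same arms, they can divide this cost among themselves with little communication~\cite{doe}.

Yang, Chen, Hajiesmaili, Lui and Towsley~\cite{yang} showed that cooperation remains useful when the agents are \emph{heterogeneous}, in that they hold different subsets of the arms and act at different rates. Their algorithms \texttt{CO-UCB} and \texttt{CO-AAE} pay for each suboptimal arm once, however many agents hold it. Other work on overlapping arm sets has identified the arms that can be explored at no cost~\cite{free} and studied how to spread the cost fairly~\cite{baek,blanchard}. All of these results treat a reward seen by one agent as a valid sample for the others. The means are either the same for all agents~\cite{yang,baek,blanchard} or differ by terms that the agents know~\cite{free}. Work on multitask bandits similarly needs the means to be numerically close~\cite{multitask}.

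\subsection{Heterogeneous Agents with a Common Ranking}

How much must agents have in common for cooperation to pay? We keep the local sets and action rates of~\cite{yang}, but give agent $j$ its own unknown mean $\mu_j(i)$ for each local arm $i$. The only link between the agents is an unknown ranking of the arms that none of them contradicts. Equivalently, $\mu_j(i)=f_j(\mu(i))$, where $\mu(i)$ is a hidden quality and $f_j$ is an arbitrary unknown nondecreasing function.

The usual ways of cooperating fail here. \emph{Rewards cannot be pooled.} Let one agent hold arms $1,2$ with means $0.2,0.1$, and let an equally fast agent hold arms $2,3$ with means $0.9,0.1$. If the second agent plays well, the pooled mean of arm $2$ is at least $0.5$, which misleads the first. \emph{Comparisons need not transfer directly}, because two agents may have only one arm in common. Finally, \emph{the ranking cannot be found by sorting}. Each agent may have one good arm and see all its other arms as tied, so that almost every comparison reveals nothing about the order of the two arms compared.

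\subsection{Motivating Application}

The motivating example of~\cite{yang} is advertising: each product page runs a learner, and the pages have overlapping pools of eligible ads. Click rates depend on the page, its layout and its audience, and different pages may even optimize different metrics. Equality of the means across pages is therefore a strong requirement. A common ranking asks only that a better ad not perform worse than an inferior one on the same page. The same holds for recommenders whose users rate on different scales~\cite{lpb}.

\subsection{Contributions}

First, we design an algorithm, \alg, whose expected group regret is
\[
\tilde O\Big(\sqrt{KN}+\sum\nolimits_{j}\sqrt{N_j}\Big),
\]
where $N_j$ is the number of pulls of agent $j$ and $N=\sum_jN_j$ (Theorem~\ref{thm:main}). The group pays once for a $K$-armed problem, and in addition pays the price of a two-armed problem per agent. The sizes of the local sets do not appear. For $M\le K$ the bound is minimax optimal up to logarithmic factors, even among agents with identical rewards (Corollary~\ref{cor:opt}). Delays add a term independent of the horizon, and violations of the ranking by at most $\xi$ add $\tilde O(\xi N)$.

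Second, \alg runs in polynomial time and uses polylogarithmically many rounds of communication, in which only arm indices and control words are exchanged (Theorem~\ref{thm:comm}).

Last, we show that a worst-case guarantee is the appropriate target. There are instances on which every policy that relies only on a common ranking has the same coefficient of $\log T$ as independent learners, or a larger one (Theorem~\ref{thm:log}).

The closest earlier guarantee that applies to our model comes from sleeping bandits. Kleinberg, Niculescu-Mizil and Sharma~\cite{kns} run EXP4~\cite{auer} over all $K!$ rankings and obtain regret $O(K\sqrt{N\log K})$, which is nearly tight when rewards and available sets are adversarial. That algorithm takes exponential time and needs every observation at once. The efficient algorithm of~\cite{gsd} has regret $\tilde O(K^{5/2}\sqrt N)$ against rankings for i.i.d.\ losses. Instances that share an order but not a reward scale appear in latent preference bandits~\cite{lpb} (see also~\cite{lob}), where the learner is given the candidate orders in advance. The noiseless ancestor of our problem is the set-maxima problem~\cite{gkks}, in which any two elements can be compared exactly.

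Our algorithm repeatedly halves lists of candidate arms, using the successes observed on the previous lists. This is the scheme of the ListCascade algorithm of Hanneke, Meng, Moran and Shaeiri~\cite{hmms} for realizable PAC classification with bandit feedback. We add two main ingredients. One is a compression lemma for rankings: $2K/L$ well-chosen successes determine how to halve all lists of length $L$. It is proved by a greedy fingerprint in the style of Kleitman and Winston~\cite{kw}, and used as in sample compression~\cite{lw}. The other is a cross-examination step based on fractional cycle packings. It is needed because an agent is never told that an arm is its best. The agent only sees an improvement, and the improvements reported by different agents can suggest contradictory rankings.

\section{Model and Preliminaries}

\subsection{System Model}

There are agents $\cA=\{1,\dots,M\}$ and arms $\cK=\{1,\dots,K\}$, with $K\ge2$. As in~\cite{yang}, agent $j$ holds a nonempty local set $\cK_j\subseteq\cK$ of size $K_j$ and acts in rounds $\omega_j,2\omega_j,\dots$, where $\omega_j\in\mathbb N^+$. Its action rate is $\theta_j=1/\omega_j$, and by round $T$ it makes $N_j=\lfloor T/\omega_j\rfloor$ pulls. We write $N=\sum_jN_j$ and $\Theta=\sum_j\theta_j$. Any agent can send a message to any other, with a delay of at most $d$ rounds. The local sets, the rates and $d$ are known.

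When agent $j$ pulls $i\in\cK_j$, it receives an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_j(i)$. The distribution may depend on both $i$ and $j$.

\begin{assumption}[Common ranking up to $\xi\ge0$]\label{ass}
There is a strict total order $\succ$ on $\cK$ such that, for all $j\in\cA$ and $i,i'\in\cK_j$,
\[
i\succ i'\quad\Longrightarrow\quad\mu_j(i)\ge\mu_j(i')-\xi .
\]
\end{assumption}

Neither $\succ$ nor $\xi$ is known. The main case is $\xi=0$, which contains the model of~\cite{yang}. We use the assumption only through its consequence
\begin{equation}\label{eq:order}
\mu_j(i)>\mu_j(i')+\xi\quad\Longrightarrow\quad i\succ i' .
\end{equation}

\subsection{Performance Metrics}

Let $\mu_j^*=\max_{i\in\cK_j}\mu_j(i)$, and let $I^j_t$ be the arm pulled by agent $j$ in round $t$. The group regret is
\[
R_T=\sum_{j\in\cA}\sum_{l=1}^{N_j}\big(\mu_j^*-\mu_j(I^j_{l\omega_j})\big).
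\]
The communication complexity $C_T$ is the number of messages sent by round $T$, where a message carries one arm index or one control word of $O(\log\lambda)$ bits. Here and below $\lambda=\log_2(2MKT)$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\lambda$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Additional Notations and Terminologies}

In our algorithm each agent keeps an \emph{incumbent} arm $c_j\in\cK_j$. The \emph{gap} of agent $j$ is $\mu_j^*-\mu_j(c_j)$, and the \emph{advantage} of a local arm $i$ is $D_j(i)=\mu_j(i)-\mu_j(c_j)$.

A \emph{fractional cycle packing} of a directed graph assigns weights $x_C\ge0$ to its simple directed cycles so that $\sum_{C\ni v}x_C\le1$ for every vertex $v$. We write $\tau^*$ for the maximum of $\sum_Cx_C$. A maximum packing can be found in polynomial time by linear programming. A \emph{feedback vertex set} is a set of vertices whose removal leaves an acyclic graph. We use the following weak form of the $O(\tau^*\log\tau^*\log\log\tau^*)$ bound of Seymour~\cite{seymour}, made algorithmic by Even, Naor, Schieber and Sudan~\cite{enss}.

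\begin{fact}\label{fact:fvs}
There are an integer constant $C_0\ge1$ and a polynomial-time algorithm that, given a directed graph on at most $M$ vertices, finds a feedback vertex set of size at most $C_0\,\tau^*\log_2^2(2M)$.
\end{fact}

\section{Algorithms}\label{sec:alg}

\alg groups the agents by speed. Class $\nu\in\{0,1,\dots\}$ consists of the agents with $2^{\nu-1}<\omega_j\le2^\nu$. The classes run independently, so we describe one class, with $m$ agents. Time is cut into \emph{slots} of $2^\nu$ rounds. Each agent has one or two pulls per slot. It uses the first for the protocol, and it pulls its incumbent whenever it has no other instruction.

The class works in epochs $s=1,2,\dots$, and epoch $s$ visits the scales $g=2^{-1},\dots,2^{-s}$. With $\kappa=\lceil K/m\rceil$, the parameters of the epoch are
\begin{equation}\label{eq:epoch}
\eps=2^{-s},\qquad \Lambda=s+\lceil\log_2(4MK)\rceil,\qquad r=128C_0\Lambda^4,\qquad Q=2^{14}\Lambda^3,
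\end{equation}
and those of scale $g$ are
\begin{equation}\label{eq:scale}
b=\frac{r\kappa g}{\eps},\qquad \eta=\frac{g}{10\Lambda},\qquad y_k=g+5k\eta\quad(k=0,\dots,2\Lambda).
\end{equation}
The integer $b\ge r$ is a budget of tests, $\eta$ is their accuracy, and the thresholds $y_k$ run from $g$ to $2g$. We write $\eps_s$ and $\Lambda_s$ when the epoch matters.

\subsection{Confidence Test}

To \emph{test} arm $i$, agent $j$ pulls $i$ and $c_j$ alternately. Let $\bar D_w$ be the average difference of the two rewards over the first $w$ pairs, and let $\rho_w=\sqrt{C_1\Lambda/w}$, where $C_1$ is a sufficiently large integer constant. The test stops and returns $\hat D=0$ as soon as $\bar D_w<-\rho_w$. Otherwise it stops at $w=C_1\Lambda/\eta^2$, which is an integer, and returns $\hat D=\max\{\bar D_w,0\}$. In either case it is allotted one \emph{period} of $2C_1\Lambda/\eta^2$ slots. Given an index $k\ge1$, the outcome is
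\[
\text{\emph{high} if }\hat D>y_k-\eta,\qquad\qquad\text{\emph{low} if }\hat D\le y_k-4\eta .
\]
An outcome may be neither.

\subsection{\sieve: Cooperative Search for Better Arms}

An agent with budget $b$ can test only a small part of a large local set. \sieve (Algorithm~\ref{alg:sieve}) tells it where to look. It keeps a list $\cL_j$ of at most $L$ arms for each agent, and halves $L$ until the lists can be tested in full.

\begin{algorithm}[t]
\caption{\sieve at scale $g$}\label{alg:sieve}
\small
\begin{algorithmic}[1]
\State Draw $k\in\{1,\dots,2\Lambda\}$ and $h\in\{0,\dots,\Lambda-1\}$ uniformly and independently
\State Form $Z\subseteq\cK$ by keeping each arm independently with probability $p=2^{-h-4}$
\State $\cL_j\gets\cK_j\cap Z$ for every agent $j$; \ $L\gets2^{\lceil\log_2K\rceil}$
\While{$L>b$}
  \State \textbf{Nomination.} Independently for each $j$, pad $\cL_j$ to length $L$ with dummies and choose $b$ entries uniformly without replacement. Agent $j$ tests the chosen arms. If any is high, it nominates one high arm $a_j$. Let $V$ be the set of agents that nominate
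  \For{$r$ iterations}
    \State \textbf{Cross-examination.} Compute a maximum fractional cycle packing $(x_C)$ of $G[V]$. Assign each $j\in V$ at most one outgoing arc, choosing $j\to j'$ with probability $\sum_{C\ni(j\to j')}x_C$. An agent assigned $j\to j'$ tests $a_{j'}$, and is removed from $V$ unless the outcome is low
  \EndFor
  \State \textbf{Compression.} Find a feedback vertex set $W$ of $G[V]$ by Fact~\ref{fact:fvs}, and compute the fingerprint $\hat F$ of $V\setminus W$
  \State Replace all lists $\cL_j$ by $\cL_j(\hat F)$ simultaneously; \ $L\gets L/2$
\EndWhile
\State \textbf{Adoption.} Each agent tests all arms of its list. If any is high, one high arm becomes its incumbent
\end{algorithmic}
\end{algorithm}

\paragraph{The Nomination Graph.}
We read a nomination as the claim that $a_j$ is ranked above the rest of $\cL_j$. The directed graph $G[V]$ has vertex set $V$ and an arc
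\[
j\to j'\quad\text{whenever}\quad a_{j'}\in\cL_j\setminus\{a_j\}.
\]
A claim can be false, since a list may contain several good arms. False claims matter to us only when they create cycles, and cross-examination spends its tests on those cycles. The probabilities it assigns to the arcs leaving $j$ sum to $\sum_{C\ni j}x_C\le1$.

\paragraph{Selection Policy for the New Lists.}
The graph $G[V\setminus W]$ is acyclic. Order its vertices so that every arc points from a later vertex to an earlier one, and scan them in this order, starting with $E=\emptyset$. When $j$ is scanned, if $|\cL_j\setminus E|>L/2$, record the pair $(j,a_j)$ and add $\cL_j\setminus\{a_j\}$ to $E$. The sequence of recorded pairs is the \emph{fingerprint} $\hat F$.

Any sequence of agent--arm pairs $F=((j_1,i_1),\dots,(j_f,i_f))$ defines new lists for \emph{all} agents, including those that nominated nothing. Put $E_l=\bigcup_{l'\le l}(\cL_{j_{l'}}\setminus\{i_{l'}\})$ for $0\le l\le f$, and let
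\begin{equation}\label{eq:newlist}
\cL_j(F)=\cL_j\setminus E_l\quad\text{for the smallest $l$ with }|\cL_j\setminus E_l|\le L/2 .
\end{equation}
If there is no such $l$, let $\cL_j(F)=\emptyset$.

\subsection{\alg: Cooperative Learning from a Common Ranking}

Algorithm~\ref{alg:main} calls \sieve repeatedly at every scale. It does not need to know $T$ or $\xi$. No arm is discarded permanently, so the errors of one epoch are repaired in the next.

\begin{algorithm}[t]
\caption{\alg for one class of agents}\label{alg:main}
\small
\begin{algorithmic}[1]
\State Each agent chooses an arbitrary incumbent
\For{$s=1,2,\dots$}
  \For{$g=2^{-1},\dots,2^{-s}$}
    \State Run \sieve $Q$ times with the parameters \eqref{eq:epoch} and \eqref{eq:scale}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Communication Policy.}
One agent of the class acts as coordinator. It keeps the lists and makes all random choices. A \emph{stage} is a nomination step ($b$ periods), one iteration of cross-examination (one period), or an adoption step ($b$ periods). In a stage the coordinator sends each agent the index $k$ and the arms to test, and the agent replies with at most one arm index or one bit. Each stage includes $2\lceil d/2^\nu\rceil$ additional \emph{waiting} slots for these messages. A call of \sieve has at most $\lceil\log_2K\rceil\le\Lambda$ passes through the while loop, so it needs at most $\Lambda(b+r)+b\le3\Lambda b$ periods. We pad it with idle periods to exactly $3\Lambda b$. The schedule is thus deterministic.

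\section{Theoretical Results}

We state the lower bounds first and then the guarantees of \alg. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{An Overview of Our Results}

The following benchmarks come from standard arguments. Parts (a) and (b) allow unlimited instantaneous communication.

\begin{theorem}[Regret lower bounds]\label{thm:lb}
There is a constant $c>0$ such that the following hold for all $K\ge2$, $M$, $T$ and action rates.
\begin{enumerate}
\item[(a)] If every agent holds all $K$ arms, then every policy has $\E[R_T]\ge c\min\{N,\sqrt{KN}\}$ on some instance whose means do not depend on the agent.
\item[(b)] If every agent holds these $K$ arms and one further arm of its own, then every policy has $\E[R_T]\ge c\big(\min\{N,\sqrt{KN}\}+\sum_j\sqrt{N_j}\big)$ on some such instance.
\item[(c)] For any local sets with all $K_j\ge2$, every policy without communication has $\E[R_T]\ge c\sum_j\min\{N_j,\sqrt{K_jN_j}\}$ on some instance satisfying Assumption~\ref{ass} with $\xi=0$.
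\end{enumerate}
\end{theorem}

Our main result is the following upper bound.

\begin{theorem}[Expected regret of \alg]\label{thm:main}
Under Assumption~\ref{ass}, for all local sets, all action rates and every $T\ge1$,
\[
\E[R_T]=O\bigg(\lambda^6\Big(\sqrt{KN}+\sum_{j\in\cA}\sqrt{N_j}\Big)+\lambda\,\xi N+d\,\Theta\log^9(2MK)\bigg).
\]
\end{theorem}

Since $\sum_j\sqrt{N_j}\le\sqrt{MN}$, the first term is $\tilde O(\sqrt{(K+M)N})$.

\begin{corollary}[Minimax regret]\label{cor:opt}
Let $\xi=d=0$, fix any action rates, and take the worst case over local sets.
\begin{enumerate}
\item[(a)] If $M\le K$, the minimax regret is $\tilde\Theta(\min\{N,\sqrt{KN}\})$.
\item[(b)] If each agent may hold one private arm, such as a default action, besides its subset of the $K$ arms, then for every $M$ the minimax regret is $\tilde\Theta(\min\{N,\sqrt{KN}\}+\sum_j\sqrt{N_j})$.
\end{enumerate}
In both cases the rate is the same whether the agents share their means or only a ranking.
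\end{corollary}

\begin{theorem}[Communication complexity of \alg]\label{thm:comm}
By round $T$ each class uses $O(\lambda^{10})$ stages, and $C_T=O(\lambda^{10}\sum_jK_j)$ on every run. The coordinator's computation in each stage is polynomial in $M$, $K$ and $\lambda$.
\end{theorem}

The last theorem concerns logarithmic regret. Call a policy \emph{consistent} for given local sets and rates if $\E[R_T]=o(T^a)$ for all $a>0$ on every Bernoulli instance satisfying Assumption~\ref{ass} with $\xi=0$. Let $\KL$ denote the Bernoulli relative entropy.

\begin{theorem}[No gain in the logarithmic regime]\label{thm:log}
Let $K>M$, $\cK_j=\{j\}\cup\{M+1,\dots,K\}$ and $0<\Delta<1/2$. Let arms $1,\dots,M$ be Bernoulli with mean $1/2+\Delta$, and let the other arms be Bernoulli with mean $1/2$ for all agents. Every consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{\E[R_T]}{\ln T}\ge\frac{M(K-M)\,\Delta}{\KL(1/2,1/2+\Delta)} .
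\]
\end{theorem}

\subsection{Discussions}

\paragraph{Comparison with Policies without Cooperation.}
Suppose that $\xi=d=0$, that the rates are equal, and that all local sets have size $S\ge2$, with $N_j\ge S$. By Theorem~\ref{thm:lb}(c), agents that do not communicate pay $\Omega(\sqrt{SMN})$, however their sets overlap. The usual analysis of EXP4 over rankings gives $O(\sqrt{SKN\log K})$. Our bound $\tilde O(\sqrt{(K+M)N})$ improves on both throughout the range $K/S\ll M\ll KS$, up to logarithmic factors. At $M=K$ the improvement is a factor $\sqrt S$, which can be of order $\sqrt K$.

\paragraph{The Role of a Global Ranking.}
It is not enough that every two agents agree on the arms they share. Let the local sets be the lines of a projective plane, so that $M=K$ and $S$ is of order $\sqrt K$, and let all $\theta_j=1$ and $T\ge S$. Two agents share exactly one arm, so pairwise agreement is vacuous. The agents may then face independent problems, and the minimax regret is of order $K^{5/4}\sqrt T$. With a common ranking, Theorem~\ref{thm:main} gives $\tilde O(K\sqrt T)$, although no two agents can ever compare the same pair of arms.

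\paragraph{Comparison with Identical Rewards.}
On the instance of Theorem~\ref{thm:log}, \texttt{CO-UCB} has asymptotic regret $O((K-M)\log T/\Delta)$~\cite{yang}, because it may assume that the means are shared. A policy that may assume only a ranking pays about $M$ times more as $T\to\infty$. Shared means therefore help in certifying every agent's choice. In the regimes of Corollary~\ref{cor:opt}, they improve the worst-case group regret by at most logarithmic factors.

\paragraph{Limitations.}
When $M\gg K$ and there are no private arms, we do not know whether the term $\sum_j\sqrt{N_j}$ can be removed, and for $M\gg KS$ the EXP4 bound is smaller than ours. Unlike \texttt{CO-AAE}, our algorithm uses a coordinator that knows the local sets and rates. The constants and logarithmic exponents are large and have not been optimized, and we make no claim about empirical performance.

\section{Conclusion}

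Agents with different arm sets and speeds need not share reward values in order to share exploration. An unknown common ranking suffices for group regret $\tilde O(\sqrt{(K+M)N})$ in polynomial time, which for $M\le K$ is the minimax rate under identical rewards. The main open question is whether $\tilde O(\sqrt{KN})$ is achievable for every $M$. For very large $M$ no single agent has enough pulls to resolve the relevant gaps, so individual tests would have to be replaced by tests that aggregate over agents.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{A Proof of Theorem~\ref{thm:lb}}

We use the lower bound of Auer et al.~\cite[Theorem~5.1 and its proof]{auer}. For all $k\ge2$ and $n\ge1$ there is $\delta(k,n)\in(0,1/2)$ with the following property. If one uniformly random arm out of $k$ is Bernoulli with mean $1/2+\delta(k,n)$ and the others have mean $1/2$, then every single-player policy has expected regret $\Omega(\min\{n,\sqrt{kn}\})$ over $n$ pulls. We ignore agents with $N_j=0$.

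(a) A single player with $N$ pulls can simulate the whole group.

(b) If the private arms have mean $0$, they are useless, and (a) gives the first term. For the second term, give the common arms mean $1/2$. Give the private arm of agent $j$ the Bernoulli mean $1/2+\zeta_j\delta_j$, where $\delta_j=1/(8\sqrt{N_j})$ and the $\zeta_j$ are independent uniform signs. Fix all signs but $\zeta_j$. The two resulting laws of the history have relative entropy at most
\[
N_j\,\KL(\tfrac12+\delta_j,\tfrac12-\delta_j)\le\frac{8N_j\delta_j^2}{1-2\delta_j}\le\frac16 ,
\]
so their total variation distance is at most $1/2$ by Pinsker's inequality. Let $\phi$ be the fraction of the pulls of agent $j$ that go to its private arm. Its expected regrets under the two signs add up to $\delta_jN_j(\E_+[1-\phi]+\E_-[\phi])\ge\delta_jN_j/2$. Averaging over the signs and summing over $j$ gives $\sum_j\sqrt{N_j}/32$. The larger of the two bounds is at least half their sum.

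(c) Draw $\succ$ uniformly at random. For agent $j$, give the top arm of $\cK_j$ the mean $1/2+\delta(K_j,N_j)$ and all its other arms the mean $1/2$. Assumption~\ref{ass} holds with $\xi=0$. The top arm is uniform on $\cK_j$, so the single-player bound applies to each agent. Summing over $j$ completes the proof. \qed

\subsection{A Proof of Theorem~\ref{thm:main}}

Fix a class with $m$ agents. Until the last step, sums over $j$ range over this class. Lemmas~\ref{lem:test}--\ref{lem:epoch} concern a single epoch, run to completion, and hold conditionally on any history before it. Note that $2^\Lambda\ge4MK/\eps$, $s\le\Lambda$ and $K\le m\kappa\le K+m$. Apart from waiting slots, the length of epoch $s$ is
\begin{equation}\label{eq:length}
n_s=\sum_gQ\cdot3\Lambda b\cdot\frac{2C_1\Lambda}{\eta^2}\;\asymp\;\frac{C_1\Lambda^{11}\kappa}{\eps}\sum_g\frac1g\;\asymp\;\frac{C_1\Lambda^{11}\kappa}{\eps^2}
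\end{equation}
slots, where $\asymp$ hides absolute factors that do not depend on $C_1$.

\paragraph{Step 1: Tests.}
Call a test of arm $i$ by agent $j$ \emph{faulty} if $|\bar D_w-D_j(i)|>\rho_w$ at some step $w$ that it reaches.

\begin{lemma}\label{lem:test}
If $C_1$ is large enough, the epoch contains a faulty test with probability at most $\eps$. A test that is not faulty satisfies $|\hat D-\max\{D_j(i),0\}|\le\eta$, and its regret exceeds that of pulling the incumbent throughout by at most $4C_1\Lambda/\eta+1$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a given step of a given test violates the bound with probability at most $2e^{-C_1\Lambda/2}$. There are at most $mn_s=O(C_12^{13\Lambda})$ such steps. For large $C_1$ the union bound is at most $2^{-\Lambda}\le\eps$.

Now suppose that the test is not faulty, and write $D=D_j(i)$. If it stops because $\bar D_w<-\rho_w$, then $D<0$ and the output $0$ is exact. Otherwise the final radius is $\eta$, which gives the accuracy claim. There is excess regret only if $D<0$, and then the test stops once $2\rho_w<|D|$. The excess is therefore at most $|D|\min\{C_1\Lambda/\eta^2,\,4C_1\Lambda/D^2+1\}$. Use the first bound if $|D|\le\eta$ and the second otherwise.
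\end{proof}

Define the \emph{ideal epoch} by replacing the output of every faulty test with $\max\{D_j(i),0\}$. It coincides with the real epoch unless some test is faulty. Lemmas~\ref{lem:cross}--\ref{lem:progress} concern the ideal epoch. There every output is accurate to within $\eta$, and hence
\begin{align}
D_j(i)>y_k&\ \Rightarrow\ \text{high}, & D_j(i)\le y_{k-1}&\ \Rightarrow\ \text{low},\label{eq:complete}\\
\text{high}&\ \Rightarrow\ D_j(i)>y_k-2\eta, & \text{low}&\ \Rightarrow\ D_j(i)\le y_k-3\eta.\label{eq:sound}
\end{align}
In particular, every adopted arm has positive advantage, so the mean of an incumbent never decreases. This is true at every scale, whatever the value of $\xi$. Moreover, \eqref{eq:order} and \eqref{eq:sound} show that, within one call of \sieve,
\begin{equation}\label{eq:highlow}
\text{if $\eta\ge\xi$ and an agent finds $i$ high and $i'$ low, then $i\succ i'$.}
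\end{equation}

\paragraph{Step 2: One pass of the while loop.}
During a pass, $L$ is a power of two with $L>b\ge1$, and all lists are subsets of $Z$ of size at most $L$.

\begin{lemma}[Compression]\label{lem:compress}
The fingerprint $\hat F$ has length at most $2|Z|/L$, and $a_j\in\cL_j(\hat F)$ for every $j\in V\setminus W$.
\end{lemma}

\begin{proof}
A recorded agent has at least $L/2+1$ arms outside $E$, so it adds at least $L/2$ new arms of $Z$ to $E$. This bounds the length.

Fix $j\in V\setminus W$, and let $E_l$ be the set $E$ just after $j$ is scanned. If $j'$ is scanned before $j$, there is no arc $j'\to j$, which means that $a_j\notin\cL_{j'}\setminus\{a_{j'}\}$. Scanning $j$ does not add $a_j$ either. Hence $a_j\notin E_l$. Also $|\cL_j\setminus E_l|\le L/2$: either $j$ was not recorded, or it was recorded and $\cL_j\setminus E_l=\{a_j\}$. So the index chosen in \eqref{eq:newlist} exists and is at most $l$. Since the sets $E_0,E_1,\dots$ increase, $a_j\in\cL_j(\hat F)$.
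\end{proof}

\begin{lemma}[Cross-examination]\label{lem:cross}
Let $\eta\ge\xi$, and let $V_0$ be the set of agents that nominate in a pass. Given the history up to the end of the nomination step, $\E|W|\le|V_0|/(128\Lambda^2)$.
\end{lemma}

\begin{proof}
Call an arc $j\to j'$ \emph{false} if $a_{j'}\succ a_j$. The two ends of an arc have different nominees and $\succ$ is a total order, so every cycle contains a false arc. By \eqref{eq:highlow}, an agent that is assigned a false arc is removed.

Let $\tau_l$ be the value of the packing used in iteration $l$, and let $\tau_{r+1}$ be the value of $\tau^*$ after the last iteration. Each agent is assigned at most one arc. So, given the past, the expected number of agents removed in iteration $l$ is at least
\[
\sum_{\text{false arcs }\alpha}\ \sum_{C\ni\alpha}x_C\ \ge\ \sum_Cx_C=\tau_l .
\]
At most $|V_0|$ agents are removed in all, and removing vertices cannot increase $\tau^*$. Thus $r\,\E[\tau_{r+1}]\le\sum_{l\le r}\E[\tau_l]\le|V_0|$. By Fact~\ref{fact:fvs}, $\E|W|\le C_0\Lambda^2|V_0|/r=|V_0|/(128\Lambda^2)$.
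\end{proof}

\paragraph{Step 3: One call of \sieve.}
Condition on the history before the call and on $k$, $h$ and $Z$. Advantages refer to the incumbents at the start of the call. Define
\[
H=\sum_j\big|\{i\in\cK_j\cap Z: D_j(i)>y_{k-1}\}\big| .
\]
Say that agent $j$ has an \emph{isolated arm} $z_j$ if $z_j$ is the only arm of $\cK_j\cap Z$ with advantage above $y_{k-1}$, and in addition $D_j(z_j)>y_k$.

\begin{lemma}\label{lem:sieve}
If $\eta\ge\xi$, the expected number of agents that have an isolated arm but do not adopt it is at most
\[
\frac{H}{64\Lambda}+\frac{4\Lambda^2|Z|}{b}.
\]
\end{lemma}

\begin{proof}
Call an agent \emph{live} if it has an isolated arm and this arm is still in its list. By \eqref{eq:complete}, a live agent always finds $z_j$ high and every other arm of its list low. Hence it nominates $z_j$ whenever $z_j$ is chosen in the nomination step, and it is never removed in cross-examination. If it is live after the last pass, it adopts $z_j$. All agents with isolated arms start live, and there are at most $\Lambda$ passes. So it suffices to show that in one pass the expected number of agents that cease to be live is at most $H/(64\Lambda^2)+4\Lambda|Z|/b$.

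Condition on the history before the pass, and put $\pi=b/L$. Let $\mathcal F$ be the set of all sequences of at most $2|Z|/L$ agent--arm pairs. Then
\[
\ln|\mathcal F|\le\frac{2|Z|}{L}\ln(MK+1)\le\frac{2\Lambda|Z|}{L}.
\]
For $F\in\mathcal F$, let $B_F$ be the set of live agents with $z_j\notin\cL_j(F)$. This set is determined before the pass. Let $X_F$ be the number of $j\in B_F$ for which $z_j$ is chosen in the nomination step. Then $X_F$ is binomial with parameters $|B_F|$ and $\pi$, so
\[
\E\,e^{-X_F}\le e^{-(1-1/e)\pi|B_F|}\le e^{-\pi|B_F|/2}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:occam}
\E\max_{F\in\mathcal F}\Big(\frac{\pi|B_F|}2-X_F\Big)\le\ln\sum_{F\in\mathcal F}\E\,e^{\pi|B_F|/2-X_F}\le\frac{2\Lambda|Z|}{L}.
\end{equation}

By Lemma~\ref{lem:compress}, $\hat F\in\mathcal F$. An agent counted by $X_{\hat F}$ nominates $z_j$, survives cross-examination, and has $z_j\notin\cL_j(\hat F)$. By Lemma~\ref{lem:compress} it lies in $W$. Thus $X_{\hat F}\le|W|$. Every nominee, of any agent, has advantage above $y_{k-1}$, and each entry of a list is chosen with probability $\pi$. So $\E|V_0|\le\pi H$. Combining these bounds with \eqref{eq:occam} and Lemma~\ref{lem:cross},
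\[
\E|B_{\hat F}|\le\frac2\pi\Big(\frac{\pi H}{128\Lambda^2}+\frac{2\Lambda|Z|}{L}\Big)=\frac{H}{64\Lambda^2}+\frac{4\Lambda|Z|}{b}.
\]
The agents that cease to be live are exactly those of $B_{\hat F}$.
\end{proof}

The list length $L$ has cancelled in the last display. Longer lists make nominations rarer, but they make the fingerprint shorter by the same factor. This is why the sizes of the local sets do not enter the regret.

\paragraph{Step 4: One scale.}
Agents need not have isolated arms at any given threshold. The random choice of $k$, $h$ and $Z$ creates enough of them. For $y>0$ let
\[
u_j(y)=|\{i\in\cK_j:D_j(i)>y\}|,\qquad U(y)=\sum_ju_j(y).
\]
These counts are nonincreasing in $y$, and during the ideal epoch they are nonincreasing in time.

\begin{lemma}\label{lem:progress}
Let $g$ be a scale with $\eta\ge\xi$. With probability at least $1-e^{-2\Lambda^2}$, after the $Q$ calls of \sieve at this scale,
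\begin{equation}\label{eq:floor}
U(2g)\le128\Lambda^3K/b .
\end{equation}
\end{lemma}

\begin{proof}
Consider a call before which \eqref{eq:floor} fails, and condition on the past. Then $1\le U(y_{2\Lambda})\le U(y_0)\le MK<2^\Lambda$. Call $k$ \emph{good} if $U(y_{k-1})\le2U(y_k)$. Fewer than $\Lambda$ of the $2\Lambda$ indices can fail this, so the index drawn is good with probability at least $1/2$.

Fix a good $k$, and write $u_j=u_j(y_k)$, $v_j=u_j(y_{k-1})$ and $U=U(y_k)$. Then $\sum_jv_j\le2U$. For $0\le h<\Lambda$, let
\[
A_h=\{j:\ 2^h\le u_j<2^{h+1},\ v_j\le4u_j\},\qquad U_h=\sum_{j\in A_h}u_j .
\]
The agents with $v_j>4u_j$ contribute at most $\sum_jv_j/4\le U/2$ to $U$. Hence $\sum_hU_h\ge U/2$.

Now fix $h$, so that $p=2^{-h-4}$ and $pv_j\le1/2$ for $j\in A_h$. Call $j\in A_h$ \emph{favored} if $Z$ contains exactly one of its $v_j$ arms with advantage above $y_{k-1}$, and this arm is among its $\lceil u_j/2\rceil$ best arms, with ties broken in a fixed way. The probability of this is
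\[
\lceil u_j/2\rceil\,p\,(1-p)^{v_j-1}\ \ge\ \frac{u_j}2\,p\,(1-pv_j)\ \ge\ \frac{pu_j}{4}.
\]
That arm is then isolated. If the agent adopts it, fewer than $u_j/2$ arms are strictly better than the new incumbent, so $u_j(y_k)$ falls by at least $u_j/2\ge2^{h-1}$.

Let $\Gamma\in[0,U]$ be the decrease of $U(y_k)$ during the call. We apply Lemma~\ref{lem:sieve} and average over $Z$, using $\E H=p\sum_jv_j\le2pU$ and $\E|Z|=pK$:
\[
\E[\Gamma\mid k,h]\ \ge\ 2^{h-1}p\Big(\frac{U_h}{4}-\frac{U}{32\Lambda}-\frac{4\Lambda^2K}{b}\Big)\ \ge\ \frac1{32}\Big(\frac{U_h}{4}-\frac{U}{16\Lambda}\Big).
\]
The second inequality uses $U\ge U(2g)>128\Lambda^3K/b$. The average of $U_h$ over $h$ is at least $U/(2\Lambda)$, so $\E[\Gamma\mid k]\ge U/(512\Lambda)$ for every good $k$.

For the index $k$ actually drawn, good or not, put $Y=\Gamma/(2U(y_k))\in[0,1/2]$, with $U(y_k)$ taken before the call. We have shown that $\E Y\ge1/(2048\Lambda)$. Consider the potential
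\[
\Psi=\sum_{k=1}^{2\Lambda}\ln\big(1+U(y_k)\big)\in[0,2\Lambda^2].
\]
No term increases, and the term of the index drawn falls by at least $\Gamma/(1+U(y_k))\ge Y$.

Let $Y_1,\dots,Y_Q$ be these variables for the $Q$ calls, with $Y_l=1/2$ if \eqref{eq:floor} already holds before call $l$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E[e^{-Y_l}\mid\text{past}]\le e^{-1/(4096\Lambda)}$. If \eqref{eq:floor} fails at the end, then it failed throughout, and $\sum_lY_l\le2\Lambda^2$. By Markov's inequality this has probability at most $\exp(2\Lambda^2-Q/(4096\Lambda))=e^{-2\Lambda^2}$.
\end{proof}

\paragraph{Step 5: One epoch.}
Let $G_s$ be the sum of the agents' gaps at the end of the real epoch $s$, and let $G_0\le m$ be its initial value.

\begin{lemma}\label{lem:epoch}
$\E[G_s]\le m(8\eps_s+40\Lambda_s\xi)$ for every $s\ge0$.
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. For $s\ge1$, call a scale \emph{valid} if $\eta\ge\xi$, that is, $g\ge10\Lambda\xi$. By Lemmas~\ref{lem:test} and~\ref{lem:progress}, except with probability $\eps+\Lambda e^{-2\Lambda^2}\le2\eps$, the real epoch is ideal and ends with
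\[
U(2g)\le\frac{128\Lambda^3K}{b}=\frac{K\eps}{C_0\Lambda\kappa g}\le\frac{m\eps}{\Lambda g}\qquad\text{for every valid }g.
\]
Suppose that this holds. A gap larger than $2\eps+40\Lambda\xi$ lies in $(2g,4g]$ for some $g\in\{2^{-1},\dots,2^{-s}\}$, and this $g$ is valid because $4g>40\Lambda\xi$. At most $U(2g)$ agents have a gap above $2g$. Therefore
\[
G_s\le m(2\eps+40\Lambda\xi)+\sum_{g\text{ valid}}4g\cdot\frac{m\eps}{\Lambda g}\le m(6\eps+40\Lambda\xi).
\]
On the exceptional event $G_s\le m$, which adds at most $2\eps m$ to the expectation.
\end{proof}

\paragraph{Step 6: Summing the regret.}
If $2^\nu>T$, every agent of the class has $N_j\le1$, and the regret of the class is at most $\sum_j\sqrt{N_j}$. So assume $2^\nu\le T$. The number of slots begun by round $T$ is $n=\lceil T/2^\nu\rceil$, and $n\le2N_j$ for every agent of the class. Let $t_s$ of these slots belong to epoch $s$, and let $\sigma$ be the last epoch begun. These numbers are deterministic.

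Epoch $s$ has at most
\begin{equation}\label{eq:stages}
sQ\big(\Lambda(r+1)+1\big)=O(\Lambda_s^9)
\end{equation}
stages, each with at most $2d/2^\nu+2$ waiting slots. Hence $t_s=O(n_s+\Lambda_s^9d/2^\nu)$.

If epoch $s$ has no faulty test, no gap increases during it. Its regret up to round $T$ is then at most $2t_sG_{s-1}$ plus the excess regret of its tests. By Lemma~\ref{lem:test} and \eqref{eq:length}, this excess is at most
\[
m\sum_gQ\cdot3\Lambda b\Big(\frac{4C_1\Lambda}{\eta}+1\Big)=O\Big(m\sum_g\frac{\Lambda^{10}\kappa}{\eps}\Big)=O(m\eps_sn_s).
\]
A faulty test occurs with probability at most $\eps_s$, and the regret of the epoch is always at most $2mt_s$. By Lemma~\ref{lem:epoch}, the expected regret of epoch $s$ is thus
\begin{equation}\label{eq:perepoch}
O\Big(m\eps_sn_s+m\eps_s\Lambda_s^9\,\frac{d}{2^\nu}+m\Lambda_s\xi\,t_s\Big).
\end{equation}

Suppose first that $\sigma\ge2$. Epoch $\sigma-1$ was completed, so $n\ge n_{\sigma-1}=\Omega(\Lambda_\sigma^{11}\kappa4^\sigma)$. It follows that $\Lambda_\sigma=O(\lambda)$ and
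\[
\sum_{s\le\sigma}\eps_sn_s=O(\Lambda_\sigma^{11}\kappa2^\sigma)=O\big(\lambda^{11/2}\sqrt{\kappa n}\big).
\]
Also $\sum_{s\ge1}2^{-s}\Lambda_s^9=O(\log^9(2MK))$ and $\sum_st_s=n$. Summing \eqref{eq:perepoch}, the expected regret of the class is
\begin{equation}\label{eq:class}
O\Big(\lambda^{11/2}\,m\sqrt{\kappa n}+\lambda\xi\,mn+\frac{md}{2^\nu}\log^9(2MK)\Big).
\end{equation}
If $\sigma=1$, the regret is at most $2mn$, where $n=t_1=O(\min\{n,n_1\}+\Lambda_1^9d/2^\nu)$. Since $\min\{n,n_1\}\le\sqrt{nn_1}=O(\lambda^{11/2}\sqrt{\kappa n})$, the bound \eqref{eq:class} holds in this case too.

Let $N^{(\nu)}$ be the sum of $N_j$ over the class. We have $mn\le2N^{(\nu)}$, $m/2^\nu\le\sum_j\theta_j$, and
\begin{equation}\label{eq:split}
m\sqrt{\kappa n}\le\sqrt{(K+m)mn}\le\sqrt{2KN^{(\nu)}}+\sum_j\sqrt{2N_j}.
\end{equation}
Finally, at most $1+\log_2T\le\lambda$ classes have $2^\nu\le T$, so the Cauchy--Schwarz inequality gives $\sum_\nu\sqrt{KN^{(\nu)}}\le\sqrt{\lambda KN}$ for these classes. Summing \eqref{eq:class} over the classes proves the theorem. \qed

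\subsection{A Proof of Corollary~\ref{cor:opt}}

The lower bounds are Theorem~\ref{thm:lb}(a) and (b), whose instances have shared means. For the upper bounds, note that $R_T\le N$ always. In (a), $\sum_j\sqrt{N_j}\le\sqrt{MN}\le\sqrt{KN}$, so Theorem~\ref{thm:main} applies directly. In (b), let a class of $m$ agents run \alg on the $K$ common arms together with the private arms of its own members. This replaces $K$ by at most $K+m$ in the analysis of that class. The quantity $\lambda$ and the bound \eqref{eq:split} change only by constant factors. \qed

\subsection{A Proof of Theorem~\ref{thm:comm}}

Each class begins $\sigma=O(\lambda)$ epochs by round $T$, because epoch $s$ lasts at least $4^s$ slots. By \eqref{eq:stages} it uses $O(\lambda^{10})$ stages. In a stage, agent $j$ receives at most $K_j$ arm indices and one control word, and sends at most one message. This gives the bound on $C_T$. The coordinator only samples, computes a fractional cycle packing or a feedback vertex set on at most $M$ vertices, sorts an acyclic graph topologically, and evaluates \eqref{eq:newlist}. Each of these takes polynomial time. \qed

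\subsection{A Proof of Theorem~\ref{thm:log}}

We use the change-of-measure argument of~\cite{lai}. Fix an agent $j$, a common arm $i>M$, and $\Delta'\in(\Delta,1/2)$. Form a second instance by changing only $\mu_j(i)$, to $1/2+\Delta'$. Rank the arms as follows: first the private arms other than $j$, then $i$, then arm $j$, then the remaining common arms. No agent contradicts this ranking, so the second instance satisfies Assumption~\ref{ass} with $\xi=0$. Primes will refer to it.

Let $X$ be the number of times agent $j$ pulls $i$ by round $T$. The relative entropy between the two laws of the entire history is $\E[X]\,\KL(1/2,1/2+\Delta')$. Put $\gamma=\min\{\Delta,\Delta'-\Delta\}$. By the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{ls},
\[
\E[R_T]+\E'[R_T]\ \ge\ \frac{\gamma N_j}{2}\Big(\mathbb P\big(X>\tfrac{N_j}2\big)+\mathbb P'\big(X\le\tfrac{N_j}2\big)\Big)\ \ge\ \frac{\gamma N_j}{4}\,e^{-\E[X]\,\KL(1/2,\,1/2+\Delta')}.
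\]
The left side is $o(T^a)$ for every $a>0$, and $N_j=\lfloor T/\omega_j\rfloor$. Taking logarithms and then letting $\Delta'\downarrow\Delta$ gives
\[
\liminf_{T\to\infty}\frac{\E[X]}{\ln T}\ge\frac1{\KL(1/2,1/2+\Delta)}.
\]
Each of these pulls costs $\Delta$, and there are $M(K-M)$ pairs $(j,i)$. \qed

\end{document}
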